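# Braking in Mayer problems with second order differential inclusions and convex viability constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that a point with Euclidean acceleration at most 1 can remain forever in a closed convex set. This paper asks whether it can be brought to rest there. In the plane it can, within a time equal to $2\pi+\int_0^1(1-s^4)^{-1/2}ds$ times the initial speed, and this constant is sharp. In every dimension $n\ge3$ we construct a convex body, arbitrarily close to the unit ball, and a state whose only viable trajectory has speed greater than 1 at all times. The corresponding discrete inclusion can be stopped in every dimension. For $n\ge2$ we also find all convex bodies $U,N$ with the origin in their interiors such that, for $x''\in U$, a constraint $x'\in N$ satisfied initially never destroys viability in a closed convex set.

**Key words:** Second order differential inclusions, second order discrete inclusions, Mayer problem, viability, stopping time, dual cone

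## 1. Introduction

Viability theory is concerned with trajectories that respect prescribed state constraints [1]. For second order differential inclusions, existence theorems were obtained by Cornet and Haddad [3] and by Auslender and Mechler [2]. Çiçek and Mahmudov [4] derive sufficient optimality conditions for a Mayer problem with two viability constraints, $x\in M$ and $x'\in N$. The presence of both constraints suggests asking what the first one imposes on the velocity. Can a convex set $M$ force the velocity out of $N$? Can it force the point to keep moving, so that the Mayer functional $|x'(b)|$ stays away from zero however large $b$ is?

The second question arises in computation. La Rocca, Saveriano and Del Prete [9, Assumption 2] approximate viability kernels of discrete-time robot models under the assumption that an equilibrium can be reached from every viable state. Szolnoki [15] describes viability kernels through chain control sets, which concern approximate controllability. We know of no earlier answer to either question for general convex $M$, even when the set of accelerations is constant.

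Several geometric ideas enter the proofs. The planar bound uses a variant of the Pestov–Ionin theorem [12], proved by the bisection argument of Petrunin and Zamora Barrera [13]. The spatial example uses corrugations at successively finer scales. This idea is due to Nash [11], and Ghomi [5] used convex integration to construct curves of constant curvature. In our setting infinitely many laps of one curve must, in addition, be supported by one convex body. The answer to the first question uses the characterization of Euclidean norms by Kakutani [8] and James [7].

The paper is organized as follows. Section 2 contains notation and three lemmas on curves. In Section 3 we show that the discrete inclusion with a Euclidean bound can be stopped from every viable state, and we describe optimal braking in the plane. In Section 4 we pass to the limit in discrete approximations. Section 5 answers the first question (Theorem 5.1) and, for a Euclidean bound on the acceleration, the second (Theorems 5.2 and 5.4).

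Let $U\subset\mathbb R^n$ be a convex body with $0\in\operatorname{int}U$, and let $M,N\subset\mathbb R^n$ be closed convex sets. We consider the following case of the problem in [4]:

$$\text{minimize}\quad |x'(b)|,\tag{1.1}$$
$$x''(t)\in U,\quad\text{a.e. }t\in[0,b],\tag{1.2}$$
$$x(t)\in M,\quad x'(t)\in N,\quad t\in[0,b],\tag{1.3}$$
$$x(0)=\alpha,\quad x'(0)=\beta.\tag{1.4}$$

A *solution* is a $C^1$ curve with Lipschitz derivative that satisfies (1.2). The state $(\alpha,\beta)$ is *$M$-viable* if some solution starting from it stays in $M$ on $[0,\infty)$. It is *$(M,N)$-viable* if some such solution also keeps its velocity in $N$.

## 2. Preliminaries

The Euclidean unit ball is denoted by $\mathbb B$. The Hamiltonian of (1.2) is $h(p)=\max_{u\in U}\langle p,u\rangle$. Its subdifferential $\partial h(p)$ is the set of maximizers, and $U^\circ=\{h\le1\}$. If $N$ is a convex body with $0\in\operatorname{int}N$, then $g$ denotes its gauge. The dual cone of $M$ at $x\in M$ is

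$$K_M^*(x)=\{\mu\mid\langle\mu,y-x\rangle\ge0\ \text{ for all }y\in M\}.$$

We identify $\mathbb R^2$ with $\mathbb C$ and write $J$ for multiplication by $i$. By the Arzelà–Ascoli theorem, a sequence of solutions with bounded initial states has a subsequence converging locally in $C^1$ to a solution.

**Proposition 2.1** ([7, 8]) *Let $h$ be a norm on $\mathbb R^n$, $n\ge3$. Suppose that for every linear hyperplane $H$ there is $\nu\ne0$ such that $h(p+s\nu)\ge h(p)$ for all $p\in H$ and $s\in\mathbb R$. Then $h$ is induced by an inner product.*

**Lemma 2.2** *Let $x''=u$ on $[t_0,t_1]$, and suppose that $x(t_1)\in M$ and $\partial h(p)=\{u\}$ for some $p\in K_M^*(x(t_1))$. If a solution $y$ has the same state as $x$ at $t_0$ and $y(t_1)\in M$, then $y=x$ on $[t_0,t_1]$.*

**Proof** We have $0\le\langle p,y(t_1)-x(t_1)\rangle=\int_{t_0}^{t_1}(t_1-t)\langle p,y''-u\rangle\,dt$. The integrand is nonpositive, and it is negative where $y''\ne u$. □

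Let $c(\phi)=e_1\cos\phi+e_2\sin\phi$. A $C^1$, piecewise $C^2$ curve $x$ on an interval is called *$\varepsilon$-circular* if, for every $t$, the triple $(x,x',x'')(t)$ is within $\varepsilon$ of $(c,c',c'')(\phi)$ for some $\phi$.

**Lemma 2.3** *With $x,t,\phi$ as above, $x^{(k)}(t+r)=c^{(k)}(\phi+r)+O(\varepsilon)$ for $k=0,1,2$ and $|r|\le8$, within the domain of $x$. If $a<2\pi$, $\varepsilon$ is sufficiently small in terms of $a$, and $|w-x''(t)|\le\varepsilon$, then*

$$\langle w,x(t+r)-x(t)\rangle\ge-\langle w,x'(t)\rangle^2,\qquad |r|\le a.$$

**Proof** The first assertion follows from $x''+x=O(\varepsilon)$ by variation of constants. The left side $G(r)$ therefore equals $1-\cos r+O(\varepsilon)$, which is positive for $1\le|r|\le a$. For $|r|\le1$ we have $G''=\cos r+O(\varepsilon)\ge1/2$. Hence $G(r)\ge G'(0)r+r^2/4\ge-G'(0)^2$. □

**Lemma 2.4** *Let $x:[0,t_1]\to\mathbb R^2$ be a solution for $U=\mathbb B$, with $x'=\sigma e^{i\theta}$, where $\sigma>0$ and $\theta$ is continuous and nondecreasing from $0$ to $2\pi$. Then for some $t_0$ the convex hull of the curve contains a disc of radius $\sigma(t_0)^2$ tangent to the curve at $x(t_0)$.*

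**Proof** We have $0\le\sigma\theta'\le1$. Mollify $\sigma$ and $\theta'$, add a small positive constant to the latter, and normalize its integral to $2\pi$. This gives smooth strictly turning curves that converge to $x$ in $C^1$ and have radii of curvature at least $(1-o(1))\sigma^2$. It therefore suffices to show that a smooth strictly turning arc of total turn $2\pi$ has an osculating disc inside its convex hull.

Parametrize such an arc by $\theta$, and put $e(\theta)=-ie^{i\theta}$ and $f=\langle x,e\rangle$. Let $\mathcal P=\operatorname{span}\{1,\cos,\sin\}$. The support function of the osculating disc at $\theta$ is the element of $\mathcal P$ that agrees with $f$ to second order at $\theta$. The support function of the hull is at least $f$. Thus it is enough to find an osculating element that is at most $f$ on $[0,2\pi]$. Suppose there is none.

For $\theta\in(0,2\pi)$, the elements of $\mathcal P$ that agree with $f$ to first order at $\theta$ differ by multiples of $1-\cos(\cdot-\theta)$. For such an element $P$, the quotient $(f-P)/(1-\cos(\cdot-\theta))$ extends continuously to $[0,2\pi]$. Taking its minimum gives the largest of these elements below $f$, which we call $P_\theta$. Since $P_\theta$ is not osculating, it meets $f$ at some $\theta^*\ne\theta$.

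Let $I$ be the closed interval with ends $\theta,\theta^*$, and let $\phi$ be its midpoint. We claim that $\phi^*$ can be chosen in $I$. The difference $D=P_\phi-P_\theta$ is an affine function of $e$. It is nonpositive at $\theta,\theta^*$ and nonnegative at $\phi,\phi^*$. If $\phi^*\notin I$, then either $e(\phi^*)=e(\theta^*)$, or the two corresponding chords of the unit circle cross at an interior point. In both cases $D(\theta^*)=0$, so $\phi^*$ can be replaced by $\theta^*$.

Repeating this gives nested intervals shrinking to a point $\theta_\infty$. By Rolle's theorem, the corresponding function $f-P$ and its first two derivatives each vanish somewhere in each interval. The elements $P\le f$ therefore converge to the osculating element at $\theta_\infty$, a contradiction. □

## 3. Braking in the discrete-time problem

For a sequence $x_0,x_1,\dots$ put $v_k=x_{k+1}-x_k$ and $u_k=v_k-v_{k-1}$. The sequence is *viable* if all $x_k\in M$ and all $u_k\in U$. A pair $(x_0,x_1)$ is viable if it begins such a sequence. We shall use the condition

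$$\langle p,v\rangle<0\ \Longrightarrow\ \langle u,\nu\rangle\le0\quad\text{for all }u\in\partial h(p),\ \nu\in\partial g(v).\tag{3.1}$$

**Theorem 3.1** *Let $(x_0,x_1)$ be viable.*

*(i) If $N$ is a convex body with $0\in\operatorname{int}N$ and (3.1) holds, the pair begins a viable sequence with $g(v_k)$ nonincreasing.*

*(ii) If $U=\mathbb B$, it begins a viable sequence with $v_k=0$ for all $k\ge|v_0|^2$.*

**Proof** Let $C$ be the set of all $w$ such that $(x_1,x_1+w)$ is viable. It is convex, it is closed by a diagonal argument, it contains $0$, and it meets $v_0+U$. Let $\gamma\in[0,1]$ be the least number such that $C$ meets $v_0+\gamma U$. Choose $w=v_0+\gamma u\in C$ with $u\in U$.

(i) If $\gamma>0$, separation gives $p\ne0$ with $u\in\partial h(p)$ and $\langle p,w'-w\rangle\ge0$ for $w'\in C$. Taking $w'=0$ gives $\langle p,w\rangle\le0$. Since $\langle p,u\rangle>0$, we have $\langle p,v_0+su\rangle<0$ for $s<\gamma$. By (3.1), $g(w)\le g(v_0)$. This also holds if $\gamma=0$. Take $v_1=w$ and repeat.

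(ii) If $|v_0|\le1$, stop at once. Otherwise choose $\lambda\in(0,1]$ with $|v_0-\lambda w|=1$, and take $v_1=\lambda w\in C$. Since $w$ is the projection of $v_0$ on $C$, we have $\langle v_0-w,w\rangle\ge0$. Hence $\langle v_0-v_1,v_1\rangle\ge0$, and $|v_1|^2\le|v_0|^2-1$. Repeating this proves (ii). □

**Theorem 3.2** *Let $n=2$ and $\gamma>1$. Let $(x_0,x_1)$ be viable for $U=\mathbb B$, with $v_0\ne0$. Then the pair begins a sequence in $M$ such that, for some $m\ge0$:*

*(i) $|u_k|=\gamma$ for $1\le k\le m$, $\ 0<|v_m|\le\gamma$, and $v_k=0$ for $k>m$;*

*(ii) $|v_0|>\dots>|v_m|$, and these vectors turn in one direction, through angles in $[0,\pi/2)$.*

**Proof** Let $\varphi_m$ be the minimum of $|v_m|$ subject to $|u_k|\le\gamma$ and $x_{k+1}\in M$ for $1\le k\le m$. By Theorem 3.1 there is $m$ with $\varphi_m>0=\varphi_{m+1}$. Then $\varphi_m\le\gamma$. Take a minimizer and continue it at rest. We may assume $m\ge1$.

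The inequalities $|u_k|^2\le\gamma^2$ satisfy Slater's condition. The Kuhn–Tucker theorem gives vectors $p_k=\lambda_ku_k$, where $\lambda_k\ge0$ and $\lambda_k=0$ unless $|u_k|=\gamma$, such that

$$q_k:=p_k-p_{k+1},\qquad \mu_{k+1}:=q_k-q_{k+1}\in K_M^*(x_{k+1}),\qquad1\le k\le m.$$

Here $p_{m+1}=-v_m/|v_m|$ and $q_{m+1}=0$. Put $a_k=-v_k$, so that $a_{k-1}=a_k+u_k$. Testing the dual cones on neighbouring points gives

$$\langle q_m,a_m\rangle\ge0,\qquad\langle\mu_k,a_k\rangle\le0\le\langle\mu_k,a_{k-1}\rangle,\quad2\le k\le m.\tag{3.2}$$

Call $k$ *straight* if $a_k\neq0$, $p_k$ is a positive multiple of $a_k$, and $q_k$ is a nonnegative multiple of $a_k$. Call $k$ *turning* if these three vectors are nonzero and their arguments can be chosen so that

$$\arg a_k<\arg p_k\le\arg q_k\le\arg a_k+\pi/2.$$

In both cases $|u_k|=\gamma$ and $u_k$ is a positive multiple of $p_k$.

By (3.2), the index $m$ is straight or, after a possible reflection of the plane, turning. If $k\ge2$ is straight, then $a_{k-1}$ is a positive multiple of $a_k$, and $\mu_k\perp a_k$. So $k-1$ is straight or, after a possible reflection, turning. Reflections preserve straight indices.

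If $k\ge2$ is turning, then $\arg a_k<\arg a_{k-1}<\arg p_k$. By (3.2), either $\mu_k=0$ or

$$\arg a_k+\pi/2\le\arg\mu_k\le\arg a_{k-1}+\pi/2.$$

From $q_{k-1}=q_k+\mu_k$ and $p_{k-1}=p_k+q_{k-1}$ we get

$$\arg a_{k-1}<\arg p_k\le\arg p_{k-1}\le\arg q_{k-1}\le\arg a_{k-1}+\pi/2.$$

Thus $k-1$ is turning, with no further reflection. Every index is therefore straight or turning, and both assertions follow from $a_{k-1}=a_k+u_k$. □

## 4. Passage to the limit in the discrete-approximation problem

For a step $\delta>0$ put $\Delta x(t)=(x(t+\delta)-x(t))/\delta$. We approximate the acceleration and position constraints by

$$\Delta^2x(t)\in\gamma U,\qquad x(t)\in M,\qquad t=0,\delta,2\delta,\dots\tag{4.1}$$

The substitution $x_k=\delta^{-2}x(k\delta)$ reduces (4.1) to the setting of Section 3 with the set $\delta^{-2}M$. Theorem 3.1(ii) then bounds the stopping time by about $|\beta|^2/\delta$, and this bound is lost in the limit. The following properties survive.

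**Theorem 4.1** *Let $(\alpha,\beta)$ be $M$-viable.*

*(i) Under the assumptions of Theorem 3.1(i), there is a solution in $M$ on $[0,\infty)$ from this state with $g(x')$ nonincreasing.*

*(ii) If $n=2$, $U=\mathbb B$ and $|\beta|=1$, there is a solution in $M$ on $[0,\infty)$ from this state with $\sigma=|x'|$ nonincreasing. As long as $\sigma>0$, it satisfies $x'=\sigma e^{i\theta}$ with $\theta$ continuous and monotone, and*

$$t\le|\theta(t)-\theta(0)|+1-\sigma(t).\tag{4.2}$$

**Proof** Let $\bar x$ be a solution in $M$ from $(\alpha,\beta)$. Its samples satisfy (4.1) with $\gamma=1$, since $\Delta^2\bar x$ is an average of $\bar x''$. Starting with the first two samples, apply Theorem 3.1(i) in case (i), and Theorem 3.2 with $\gamma=1+\delta$ in case (ii). Denote the resulting grid functions by $x_\delta$.

The piecewise linear interpolants of $\Delta x_\delta$ have derivatives in $(1+\delta)U$, and their initial values tend to $\beta$. A subsequence converges locally uniformly to a function $v$ with $v'\in U$. Then $x(t)=\alpha+\int_0^tv$ is a solution in $M$, and the monotonicity properties pass to the limit.

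In case (ii), write $\Delta x_\delta=\sigma_\delta e^{i\theta_\delta}$. Each step before the stopping step changes $\Delta x_\delta$ by a vector of length $\gamma\delta$. So at grid times with $\sigma_\delta(t)>0$,

$$\gamma t\le\sigma_\delta(0)\,|\theta_\delta(t)-\theta_\delta(0)|+\sigma_\delta(0)-\sigma_\delta(t).$$

Letting $\delta\to0$ gives (4.2). □

## 5. Main results

We first decide when the position constraint can never force the velocity out of $N$.

**Theorem 5.1** *Let $n\ge2$, and let $U,N$ be convex bodies with the origin in their interiors. The following are equivalent.*

*(i) For every closed convex $M$, every $M$-viable state $(\alpha,\beta)$ with $\beta\in N$ is $(M,N)$-viable.*

*(ii) The same holds for every closed half-space $M$.*

*(iii) For some $\lambda>0$, either $n=2$, $U=-U$ and $N=\lambda JU^\circ$, or $n\ge3$, $U$ is an ellipsoid centred at the origin and $N=\lambda U$.*

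The set $JU^\circ$ is the unit ball of the antinorm [10]. For $U=[-1,1]^2$, the theorem selects the constraints $|v_1|+|v_2|\le\lambda$. For a cube in higher dimension, no body $N$ has property (i).

**Proof** By Theorem 4.1, (3.1) implies (i), and clearly (i) implies (ii).

Assume (ii). Let $\langle p,v\rangle<0$ and $g(v)=1$, and suppose first that $\partial h(p)=\{u\}$. Put $x(t)=tv+t^2u/2$ and $t_1=-\langle p,v\rangle/h(p)$. The half-space $M=\{y\mid\langle p,y-x(t_1)\rangle\ge0\}$ contains this curve. Lemma 2.2 and (ii) give $v+tu\in N$ on $[0,t_1]$, so $\langle u,\nu\rangle\le0$ for $\nu\in\partial g(v)$. For general $p$, the set $\partial h(p)$ is the closed convex hull of the limits of gradients at nearby points [14, Theorem 25.6]. Hence (3.1) holds. It remains to show that (3.1) is equivalent to (iii).

Assume (3.1). For almost every $v$, the function $g$ is differentiable at $\pm v$, and $h$ is differentiable at almost every point of $v^\perp$. Fix such a $v$ and put $\nu_\pm=\nabla g(\pm v)/g(\pm v)$. Apply (3.1) to the pairs $(p\mp tv,\pm v)$ and let $t\downarrow0$. This gives

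$$\langle\nabla h(p),\nu_\pm\rangle\le0\quad\text{for almost every }p\in v^\perp.$$

By Euler's identity, $z=\nu_++\nu_-$ lies in $v^\perp$. The restriction of $h$ to $v^\perp$ is nonincreasing in the direction $z$. Hence $h(z)\le0$, and $z=0$.

The vector $z$ is the gradient of the odd, locally Lipschitz function $\log g(v)-\log g(-v)$ on the connected set $\mathbb R^n\setminus\{0\}$. Thus $g$ is even. Since (3.1) is symmetric in $g$ and $h$, the function $h$ is even too. Moreover, $\nu_-=-\nu_+$ gives

$$\langle\nabla h(p),\nabla g(v)\rangle=0\quad\text{for almost every }p\in v^\perp.\tag{5.1}$$

Two gauges whose gradients are almost everywhere parallel are proportional, because by Euler's identity their logarithms have the same gradient. If $n=2$, then (5.1) shows that $g$ is proportional to $h\circ J$, which is (iii).

If $n\ge3$, then (5.1) and convexity give $h(p+s\nabla g(v))\ge h(p)$ for all $p\in v^\perp$ and all $s$. Passing to limits verifies the hypothesis of Proposition 2.1 for every hyperplane. After a linear change of variables, $U=\mathbb B$. Then (5.1) gives $\nabla g(v)\parallel v$, so $N=\lambda\mathbb B$.

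Conversely, (3.1) is evident for two centred balls and is invariant under linear changes of variables. Let $n=2$, $h$ be even, and $g=h\circ J$. Put $p'=Jv$ and write $\nu=J^{\mathsf T}u'$ with $u'\in\partial h(p')$. Then

$$\langle p,v\rangle\langle u,\nu\rangle=\det(p,p')\det(u,u')=h(p)h(p')-\langle p,u'\rangle\langle p',u\rangle\ge0,$$

which gives (3.1). □

From now on $U=\mathbb B$. We put

$$\omega=\int_0^1\frac{ds}{\sqrt{1-s^4}}=1.3110\ldots$$

**Theorem 5.2** *Let $U=\mathbb B$, let $M\subset\mathbb R^2$ be closed and convex, and let $(\alpha,\beta)$ be $M$-viable. Then some solution in $M$ from this state has nonincreasing speed and is at rest from time $(2\pi+\omega)|\beta|$ on. In particular, the optimal value of (1.1)–(1.4) is zero if $N\supset|\beta|\mathbb B$ and $b\ge(2\pi+\omega)|\beta|$. The constant $2\pi+\omega$ cannot be lowered, even for compact $M$ and $N=\mathbb R^2$.*

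**Proof** The case $\beta=0$ is trivial. Using the scaling $x\mapsto\lambda^2x(\cdot/\lambda)$, assume $|\beta|=1$, and take the solution from Theorem 4.1(ii). If it does not complete a full turn at positive speed, then by (4.2) it stops by time $2\pi+1$.

Otherwise Lemma 2.4 gives a time $t_0$ during the first turn and a tangent disc in $M$ of radius $\sigma^2$, where $\sigma=\sigma(t_0)$. From $t_0$ on, follow its boundary with strictly decreasing speed $s$ satisfying $s'=-\sqrt{1-s^4/\sigma^4}$. The acceleration has norm 1, and the motion stops after time $\omega\sigma$. By (4.2), the total time is at most $2\pi+1-\sigma+\omega\sigma\le2\pi+\omega$.

For sharpness, we first show that stopping in $M=\mathbb B$ from a state with $|\alpha|=|\beta|=1$ and $\alpha\perp\beta$ takes time at least $\omega$. Let $0<\lambda<1$. Let $x$ move along the unit circle from $(\alpha,\lambda\beta)$ with speed $s$, where $s'=-w$ and $w=\sqrt{1-s^4}$. It stops at $b_\lambda=\int_0^\lambda(1-s^4)^{-1/2}ds$. With $T$ the unit tangent and $\nu=-x$, we have

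$$x''=-wT+s^2\nu,\qquad T'=s\nu,\qquad\nu'=-sT,\qquad w'=2s^3.$$

The adjoint arc $p=x''/w^2$ satisfies

$$p'=\frac{s^3}{w^2}T-A\nu,\qquad p''=\Big(\frac{s^4}{w^2}-A'\Big)\nu,\qquad A=\frac{3s}{w}+\frac{4s^5}{w^3}.$$

Since $A$ decreases in time, $p''\in K_{\mathbb B}^*(x)$. Also $p'(b_\lambda)=0$. Let $y$ be a solution in $\mathbb B$ with the same initial state and $y'(b_\lambda)=0$. Integrating by parts, as in [4, Theorem 5.1], gives

$$0\le\int_0^{b_\lambda}\langle p'',y-x\rangle\,dt=\int_0^{b_\lambda}\langle p,y''-x''\rangle\,dt.$$

This forces $y''=x''$, so no earlier stop is possible. If a solution $z$ stops from $(\alpha,\beta)$ at time $b$, then $\lambda z+(1-\lambda)\alpha$ stops from $(\alpha,\lambda\beta)$ at the same time. Hence $b\ge b_\lambda$, and $b_\lambda\to\omega$ as $\lambda\to1$.

Next we force almost a full turn before this braking can begin. For small $\phi>0$ put $\zeta=e^{i\phi}\cos\phi$ and $\Lambda=\zeta\cos\phi$. Start at $t_0=0$ with

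$$x'(0)=1,\qquad x(0)=\frac{(1+\zeta)\sin\phi}{2(\Lambda-1)}=-i+O(\phi).$$

On consecutive intervals $(t_{j-1},t_j]$ of length $\sin\phi\cos^{j-1}\phi$, use the acceleration $u_j=ie^{ij\phi}$. Then $x'(t_j)=\zeta^j\perp u_j$, and each arc is the preceding one multiplied by $\Lambda$. Let $M_\phi\subset(1+O(\phi))\mathbb B$ be the closed convex hull of this spiral. Continuing the spiral at rest from its limit point shows that its initial state is $M_\phi$-viable.

Fix $0<a<2\pi$ and let $t_j\le a$. The spiral is $O(\phi)$-circular on $[0,2a]$. Lemma 2.3 gives $\langle u_j,x(t)-x(t_j)\rangle\ge0$ for $0\le t\le t_j+a$. For later $t$ the same inequality follows from

$$|x(t)|\le(1-a\phi+O(\phi^2))|x(t_j)|,\qquad-\langle u_j,x(t_j)\rangle=(1+O(\phi^2))|x(t_j)|.$$

The first estimate holds because $|x|$ varies by a factor $1+O(\phi^2)$ on each arc, and at least $a/\phi-1$ arcs have been completed since $t_j$.

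Thus $u_j\in K^*_{M_\phi}(x(t_j))$. By Lemma 2.2, every solution that stays in $M_\phi$ follows the spiral up to the last $t_j\le a$. As $\phi\to0$, this time tends to $a$, and the state there tends to a unit tangent state of the unit circle. By compactness, any valid constant is at least $a+\omega$. Letting $a\to2\pi$ completes the proof. □

In the plane, a curve of increasing curvature falls inside its earlier osculating circles, by the Tait–Kneser theorem [6]. In space, the surplus curvature can be spent on a rapid sideways oscillation about the preceding lap. The model for this oscillation is the system

$$z''=f,\qquad q''=1-f^2/2,\tag{5.2}$$

with state $(z,z',q,q')$ and control $f$. It has the solution

$$f_0=-2\cos\pi r,\qquad z_0=\frac2{\pi^2}\cos\pi r,\qquad q_0=\frac1{4\pi^2}\cos2\pi r.$$

On $[0,1]$ this solution joins $W^+$ to $W^-$, where $W^\pm=(\pm2/\pi^2,\,0,\,1/(4\pi^2),\,0)$. It satisfies

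$$q_0(0)=q_0(1)>\frac1{40},\qquad-z_0f_0-q_0=\frac{8+7\cos2\pi r}{4\pi^2}>\frac1{40}.\tag{5.3}$$

**Lemma 5.3** *There are $\varepsilon_0,C>0$ such that every $W$ with $|W-W^\pm|\le\varepsilon_0$ is steered by (5.2) to $W^\mp$ in time 1 by a smooth control $f$. This control is defined on $[0,2]$ and satisfies $|f|\le3$ and $\|f\mp f_0\|_{C^1}\le C|W-W^\pm|$.*

**Proof** Take $f=f_0+\chi$ with $\chi$ in the four-dimensional space $S=\operatorname{span}\{1,r,f_0,rf_0\}$. The derivative of the endpoint with respect to $\chi$ at zero is

$$\chi\mapsto\int_0^1\big(1-r,\ 1,\ -(1-r)f_0,\ -f_0\big)\chi\,dr.$$

It vanishes only if $\chi\perp S$, so it is invertible on $S$. The implicit function theorem gives the claim near $W^+$. The symmetry $(z,f)\mapsto(-z,-f)$ gives it near $W^-$. □

**Theorem 5.4** *Let $n\ge3$, $U=\mathbb B$ and $0<\varepsilon<1$. There are a convex body $M$ with $(1-\varepsilon)\mathbb B\subset M\subset(1+\varepsilon)\mathbb B$ and a state from which exactly one solution stays in $M$ on $[0,\infty)$. This solution satisfies $1<|x'(t)|<1+\varepsilon$ for all $t$. For this state and $N=\mathbb R^n$, the optimal value of (1.1)–(1.4) is at least $1-\varepsilon$ for every $b$.*

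**Proof** We construct in $\mathbb R^3$ an infinite succession of parabolic arcs, each forced by Lemma 2.2. Time starts at a large number $t_0$. All $o(\cdot)$ terms refer to $t_0\to\infty$ and are uniform in all indices and times. Constants in $O(\cdot)$ are absolute.

*Step 1: chains.* Put $\eta(t)=\exp(-10^t)$, so that $\eta(t+1)=\eta(t)^{10}$. Define the *knots* $t_j\to\infty$ and the positive numbers $\ell_j,\rho_j$ by

$$\ell_j=\eta(t_j),\qquad t_{j+1}=t_j+\ell_j,\qquad\rho_j^2=\sum_{i\ge j}\ell_i^2.$$

Then $\ell_{j+1}/\ell_j=1+o(1)$, and

$$\rho_j^2=(1+o(1))\int_{t_j}^\infty\eta\,dt=(1+o(1))\frac{\ell_j}{10^{t_j}\log10}.$$

Consequently

$$\ell_j^{2/3}\le\rho_j\le\ell_j^{1/2},\qquad\rho_{j+1}/\rho_j=1+o(1).\tag{5.4}$$

Start with $x(t_0)=c(0)$, $T_0=c'(0)$, $u_0=c''(0)$ and $x'(t_0)=\sqrt{1+\rho_0^2}\,T_0$. Suppose that $x'(t_j)=\sqrt{1+\rho_j^2}\,T_j$ with $T_j,u_j$ orthonormal, and put $B_j=T_j\times u_j$. Choose a *twist* $\gamma_j$ with $|\gamma_j|\le\ell_j^{3/4}$, and set

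$$u_j^+=u_j\cos\gamma_j+B_j\sin\gamma_j,\qquad u_{j+1}=u_j^+\cos\psi_j-T_j\sin\psi_j,\qquad\psi_j=\arcsin\frac{\ell_j}{|x'(t_j)|}.\tag{5.5}$$

Let $x''=u_{j+1}$ on $(t_j,t_{j+1}]$. Then $u_{j+1}\perp x'(t_{j+1})$ and $|x'(t_{j+1})|^2=1+\rho_{j+1}^2$, so the construction can continue. We call the resulting curve a *chain*. Its speed decreases to 1, whatever the twists. By (5.4), $\gamma_j=o(\rho_j)$.

Given a time $s_j$, put $d=x(s_j)-x(t_j)$ and

$$W_j=\left(\frac{\langle d,B_j\rangle}{\rho_j\ell_j^2},\ \frac{\langle x'(s_j),B_j\rangle}{\rho_j\ell_j},\ \frac{\langle d,u_j\rangle}{\rho_j^2\ell_j^2},\ \frac{\langle x'(s_j),u_j\rangle}{\rho_j^2\ell_j}\right).$$

Below, $\pm$ is the sign of $(-1)^j$. We call $s_j$ a *return* to $t_j$ if $d\perp T_j$ and

$$6\le s_j-t_j\le7,\quad\langle x'(s_j),T_j\rangle>0,\quad|x''(s_j)-u_j|\le4\rho_j,\quad|W_j-W^\pm|\le\varepsilon_0.\tag{5.6}$$

We shall choose the twists so that the chain is $o(1)$-circular and returns to every knot.

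*Step 2: the first lap.* Use zero twists until the first knot $t_k\ge t_0+1$. This planar piece is $o(1)$-circular, and $T_k=c'(\theta_k)$ with $\theta_k=1+o(1)$. We claim that a smooth $o(1)$-circular curve of unit speed and curvature 1, with torsion uniformly bounded in $C^1$, joins the point and frame $(x(t_k),T_k,u_k)$ to

$$\Big(x(t_0)+\frac{2\rho_0\ell_0^2}{\pi^2}B_0+\frac{\rho_0^2\ell_0^2}{4\pi^2}u_0,\ \ T_0,\ \ u_0\Big).$$

For a small $\chi\in C_c^\infty(3/2,2\pi)$, consider the spherical curve

$$\Theta(\theta)=c'(\theta)\cos\chi(\theta)+e_3\sin\chi(\theta),\qquad\theta_k\le\theta\le2\pi.$$

Parametrizing it by arclength and integrating gives a unit speed curve of curvature 1 with the required end frames. Its displacement is $\int\Theta|\Theta'|\,d\theta$. For $\chi=0$ its endpoint misses the target by $o(1)$.

An $o(1)$ multiple of a fixed nonnegative bump supported in $[2.9,3.1]$ removes the vertical error. Next fix a nonzero smooth odd function $\chi_1$ supported in $[-0.1,0.1]$. For $m=2,4,6$, adding $a\chi_1(\theta-m)$ to $\chi$ changes the displacement, by parity, by an exact multiple of $c'(m)$. The coefficient is

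$$a^2\int\big(\tfrac12\chi_1'^2-\chi_1^2\big)\cos\theta\,d\theta+O(a^4).$$

The integral is positive by the Poincaré inequality. The vectors $c'(2),c'(4),c'(6)$ positively span the horizontal plane. Three such terms with amplitudes $o(1)$ therefore remove the remaining error, which proves the claim.

Parametrize this curve by $t\ge t_k$, prolong it by a circular arc, and let $\vartheta$ be its torsion. Take $\gamma_i=\vartheta(t_i)\ell_i$ for $i\ge k$. Then (5.5), together with the position update, is a one-step scheme for the Frenet equations with local error $O(\ell_i\ell_k)$. By Gronwall's inequality, the error over the lap is $O(\ell_k)=O(\ell_0^{10})=o(\rho_0^2\ell_0^2)$. The chain thus has a return $s_0$ with $W_0=W^++o(1)$. We retain the twists at the knots before $s_0$.

*Step 3: from one return to the next.* Suppose that the returns $s_0,\dots,s_j$ have been constructed, with the twists fixed at the knots before $s_j$. Write $\ell=\ell_j$, $\rho=\rho_{j+1}$ and $V=\sqrt{1+\rho^2}$. Use coordinates $(X,Y,Z)$ with origin $x(t_{j+1})$ and axes $T_{j+1},u_{j+1},B_{j+1}$. The old arc $x([t_j,t_{j+1}])$ is the parabola

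$$Y=\frac{X^2}{2V^2},\qquad Z=0,\qquad-V\ell\le X\le0.$$

For $s\in[s_j,s_j+2\ell]$ write $x(s)=(X,Y,Z)(s)$, and put

$$Q=Y-\frac{X^2}{2V^2},\qquad r=\frac{s-s_j}{\ell},\qquad W(r)=\Big(\frac Z{\rho\ell^2},\frac{Z'}{\rho\ell},\frac Q{\rho^2\ell^2},\frac{Q'}{\rho^2\ell}\Big).$$

We have $W(0)=W_j+o(1)$, for the following reasons. The pair $(u_j^+,B_{j+1})$ is the pair $(u_j,B_j)$ rotated through $\gamma_j=o(\rho)$, so using it changes $W_j$ by $o(1)$. The gradient of $Y-X^2/(2V^2)$ at $x(t_j)$ is $u_j^+/\cos\psi_j$. Finally, this function is nonlinear only in $X$, and

$$X(s_j)+V\ell=\langle d,u_j^+\rangle\sin\psi_j=O(\rho^2\ell^3).\tag{5.7}$$

All arcs of the chain that meet $[s_j,s_j+2\ell]$ have $\rho_i^2\le\ell_i\le\ell^{100}$. On this interval, therefore, $|x'|^2=1+O(\ell^{100})$ and $\langle x',x''\rangle=O(\ell^{100})$. Since $|x''|=1$, we obtain, for any choice of twists,

$$X,\ Y',\ Z'=O(\ell),\qquad X'=1+O(\ell^2),\qquad X''=O(\ell).\tag{5.8}$$

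At $s_j$ we have $|Z''|\le5\rho$ and $Y''>0$. While these inequalities hold, $Y''=1+o(1)$ and $\langle B_i,B_{j+1}\rangle=1+o(1)$. By (5.5), the jump of $Z''$ at a knot $t_i$ is then $(1+o(1))\gamma_i+O(\ell_i)$. It depends continuously on $\gamma_i$, so we can prescribe any jump of size at most $\ell_i^{3/4}/2$.

Let $f$ be the control that Lemma 5.3 assigns to $W_j$. At each knot $t_i\ge s_j$, move $Z''$ by $\ell_i^{3/4}/2$ towards the target value $\rho f(r)$, or onto this value if it is nearer. This preserves $|Z''|\le5\rho$. It also preserves $Y''>0$, because $|Y''|=1+o(1)$ and the jumps of $x''$ are $o(1)$.

Between successive knots the target changes by $O(\ell_i/\ell)=o(\ell_i^{3/4})$. Until it is reached, the gap therefore closes at a rate of at least $\ell^{-25}/4$ per unit time. In particular, $Z''=\rho f+o(\rho)$ for $s\ge s_j+\ell^2$. Moreover, by (5.8) and $\ell=o(\rho)$,

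$$Q''=\sqrt{1-X''^2-Z''^2}-\frac{X'^2+XX''}{1+\rho^2}=\rho^2-\frac12Z''^2+o(\rho^2).$$

Hence $W(r)$ is uniformly within $o(1)$ of the solution of (5.2) with control $f$ and initial state $W_j$.

Let $s_{j+1}=s_j+(1+o(1))\ell$ be the time at which $X=0$, and retain only the twists chosen before it. At this time $Q=Y$ and $Q'=Y'$. Thus

$$W_{j+1}=W^\mp+o(1),\qquad|x''(s_{j+1})-u_{j+1}|\le(3+o(1))\rho,\qquad X'(s_{j+1})>0.\tag{5.9}$$

Let $\Phi$ map $[t_j,t_{j+1}]$ affinely and increasingly onto $[s_j,s_{j+1}]$. Then $5\le\Phi t-t\le8$, and

$$|x^{(k)}(\Phi t)-x^{(k)}(t)|=O(\rho)=O(\eta(t)^{1/2}),\qquad k=0,1,2.\tag{5.10}$$

Every time constructed so far is the image of a time in the first lap under an iterate of $\Phi$. The sum of the errors (5.10) along such an orbit is $O(\eta(t_0)^{1/2})$, so the chain remains $o(1)$-circular. Lemma 2.3 and (5.10) now give $\Phi t-t=2\pi+o(1)$. Together with (5.9), this shows that $s_{j+1}$ is a return.

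The estimates (5.7)–(5.10) use only the fixed tolerances (5.6), so their error terms do not accumulate with $j$. For large $t_0$, the induction defines the chain on $[t_0,\infty)$.

*Step 4: adjacent laps.* Put $G(s,t)=\langle x''(s),x(t)-x(s)\rangle$. By Lemma 2.3,

$$G(t_j,t')\ge0\quad\text{for }j\ge1,\ |t'-t_j|\le4.\tag{5.11}$$

We now know that $W_j=W^\pm+o(1)$ for all $j$, so the controls in Step 3 are $\pm f_0+o(1)$. Since $f_0(1)=-f_0(0)$ and $B_{j+1}-B_j=o(\rho)$, the initial gap between $Z''$ and its target is $o(\rho)$ when $j\ge1$. For these $j$ we therefore have $Z''/\rho=\pm f_0+o(1)$ on the whole of $[s_j,s_{j+1}]$.

Let $s$ lie in this interval. The right side of (5.7) is positive, so there is $t^*\in[t_j,t_{j+1}]$ such that $x(t^*)$ and $x(s)$ have the same $X$-coordinate. By (5.3),

$$G(s,t^*)=-QY''-ZZ''\ge\rho^2\ell^2/50.$$

The identity $x'(s)=(X'/V)\,x'(t^*)+(0,Q',Z')$ gives $\langle x''(s),x'(t^*)\rangle=O(\rho^2\ell)$. Apply Lemma 2.3 at $t^*$ with $w=x''(s)$ and $a=5$. For $|t'-t^*|\le5$ it gives

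$$G(s,t')\ge\rho^2\ell^2/50-O(\rho^4\ell^2)\ge\ell^4.$$

Hence

$$G(\Phi t,t')\ge\eta(t)^4\quad\text{for }t\ge t_1,\ |t'-t|\le4.\tag{5.12}$$

In the other direction, $W_j=W^\pm+o(1)$ gives $G(t_j,s_j)\ge\rho_j^2\ell_j^2/50$ and $\langle u_j,x'(s_j)\rangle=O(\rho_j^2\ell_j)$. Lemma 2.3, applied at $s_j$ with $w=u_j$ and $a=5$, yields

$$G(t_j,\Phi t')\ge\eta(t_j)^4\quad\text{for }j\ge1,\ |t'-t_j|\le4.\tag{5.13}$$

In (5.11)–(5.13) it is understood that $t'\ge t_0$.

*Step 5: the convex body.* Let $s$ be a knot and $s'$ any time, both at least $t_0+5$. We claim that $G(s,s')\ge0$. If $|s-s'|\le4$, this is (5.11).

If $s>s'+4$, write $s=\Phi^kt$ with $k\ge1$ and $|t-s'|\le4$. By (5.10) and (5.12),

$$G(s,s')\ge G(\Phi t,s')-O\Big(\sum_{i\ge1}\eta(\Phi^it)^{1/2}\Big)\ge\eta(t)^4-O(\eta(t)^5)>0.$$

If $s'>s+4$, write $s'=\Phi^kt'$ with $k\ge1$ and $|t'-s|\le4$. Then $\Phi t'\ge s+1$. In the same way, (5.10) and (5.13) give $G(s,s')\ge\eta(s)^4-O(\eta(s)^5)>0$. This proves the claim.

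Fix a knot $t_m\ge t_0+5$, regard $\mathbb R^3$ as a subspace of $\mathbb R^n$, and put

$$M=\overline{\operatorname{conv}}\big(x([t_m,\infty))\cup(1-\varepsilon)\mathbb B\big).$$

Since the chain is $o(1)$-circular, $M\subset(1+\varepsilon)\mathbb B$ and $\langle u_j,x(t_j)\rangle=-1+o(1)$. Together with the claim, this gives $u_j\in K_M^*(x(t_j))$ for every $j>m$.

By Lemma 2.2, a solution in $M$ starting from $(x(t_m),x'(t_m))$ coincides with $x$ up to every knot in its interval of definition. This proves uniqueness on the half-line. On a finite interval, the speed exceeds 1 at the last knot and can afterwards fall by at most $\ell_0<\varepsilon$. Shifting $t_m$ to zero completes the proof. □

**Remark 5.5** The state in Theorem 5.4 lies on the boundary of the set of $M$-viable states. Indeed, let $(\alpha,\beta)$ be any $M$-viable state with $\beta\ne0$, let $0<\lambda<1$, and take a solution $x$ in $M$ with $|x'|\le|\beta|$ from Theorem 4.1(i). If $\phi(0)=0$, $\phi'(0)=\lambda$ and $\phi''=-(1-\lambda^2)/|\beta|$, then $x\circ\phi$ stops from $(\alpha,\lambda\beta)$ at time $\lambda|\beta|/(1-\lambda^2)$; compare the time scaling in [9, Lemma 3]. Thus interior states can always be stopped, while Theorem 5.4 and compactness show that for $n\ge3$ their stopping times need not be bounded, even in a fixed convex body. We do not know whether the body in Theorem 5.4 can have a smooth boundary when $n=3$.
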